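# Elliptic stochastic volatility models have complete-market twins at every sampling interval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Daily prices, intraday prices and option-implied volatility are usually combined under one of two hypotheses: options are redundant, or they carry risks of their own. We show that sampled data cannot establish the second hypothesis without a regularity assumption on the factor loadings. Take a Markov stochastic volatility diffusion with smooth elliptic coefficients that do not depend on the price level. Assume standard well-posedness and moment conditions, and that volatility varies with the factors. For every sampling interval, there is a complete market with the same pricing drifts, spot volatility function and total volatility of volatility. At the sampling times, the security, the factors and all European option prices have exactly the same joint law in the two markets, under both the pricing and the physical measure. With one factor, only the correlation changes: it becomes a measurable feedback rule with values ±1. With several factors, each factor's volatility can be kept if the correlation matrix lies in the interior of the cut polytope. For arbitrarily short intervals, it can be kept only if the matrix lies in the polytope. No test whose null hypothesis contains these complete markets has power above its size.

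## 1. Introduction

Volatility forecasts draw on low-frequency prices, high-frequency prices and option prices. How the third source should enter depends on what options are. If they can be replicated by trading the security, they only summarize its history. If they cannot, they may bring separate risks and separate information.

Yuan, Zhou, Zhang and Cui (2019) build one model for each view, starting from the GARCH-Itô model of Kim and Wang (2016). Their GARCH-Itô-OI model treats options as non-redundant and lets implied variance drive volatility. Their GARCH-Itô-IV model treats options as redundant and uses implied variance as a measurement. They compare the two by forecast accuracy. This leaves open whether the three data sources can decide between the views at all.

The literature generally assumes that they can. Bakshi, Cao and Chen (2000) find that option prices often move against the direction that a one-dimensional diffusion predicts. Buraschi and Jackwerth (2001) reject spanning by the security and the bond. Jacod and Podolskij (2013) test the number of driving Brownian motions with high-frequency data. On the other side, Guyon and Lekeufack (2023) explain most, but not all, of the variation in implied volatility by past returns.

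In this paper, we prove that a discretely sampled incomplete market can be reproduced exactly by a complete one. Consider the model of Heston (1993),
$$
dS_t=S_t\sqrt{V_t}\,dB_t,\qquad dV_t=\kappa(\theta-V_t)\,dt+\xi\sqrt{V_t}\,dW_t,\qquad d\langle B,W\rangle_t=\rho\,dt,
$$
with $|\rho|<1$, and fix a sampling interval. We show that $dW_t$ can be replaced by $u_t\,dB_t$, with $u_t=\pm1$, so that:

- every square-integrable claim is replicated by trading the security;
- the variance process keeps its law;
- at every sampling time, the Heston formula gives the option prices for all strikes and maturities;
- the whole sampled sequence of prices, variances and option surfaces keeps its law.

We call the new market a twin. Twins exist for all the elliptic factor models of Assumption 1 below. A twin depends on the sampling interval, and its loadings are only known to be measurable. The result therefore shows what a rejection of redundancy rests on. Neither a long sample nor knowledge of the volatility functions can replace a restriction on how fast the loadings vary.

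Section 2 defines the models, and Section 3 compares them with earlier work. Section 4 states the theorems, Section 5 gives examples, and Section 6 concludes. The proofs are in the Appendix.

## 2. Models with non-redundant and redundant options

### 2.1 Stochastic volatility model

The interest rate is zero. Let $X$ be the log price and $S=e^X$. Let $Y$ be a vector of factors in the closure $\bar D$ of a connected open set $D\subset\mathbb R^d$, $d\ge1$. Write $Z=(X,Y)$, with coordinates numbered $0,\dots,d$, and let $Z_0=(0,y_0)$ with $y_0\in D$. All laws live on the space of continuous paths, with canonical filtration $(\mathcal F_t)$. Statements about filtrations hold up to null sets on each finite horizon.

**Definition 1.** A *stochastic volatility model* is a pricing law $Q$ under which
$$
dZ_t=b(Y_t)\,dt+a(Y_t)^{1/2}\,dW_t,\qquad a_{00}=\sigma^2,\quad b_0=-\sigma^2/2, \tag{1}
$$
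where $W$ is a $(d+1)$-dimensional Brownian motion. A *physical law* is any $P$ that is equivalent to $Q$ on each $\mathcal F_t$.

When $a$ is positive definite, the security does not span the factor shocks, and the market is incomplete.

### 2.2 Complete-market twin

Fix a sampling interval $\delta>0$ and put $t_k=k\delta$.

**Definition 2.** A law $\tilde Q$ with the same initial value is a *$\delta$-twin* of $Q$ if the following conditions hold.

(i) For a scalar Brownian motion $B$ and a predictable vector $v$,
$$
dZ_t=b(Y_t)\,dt+v_t\,dB_t,\qquad v_t^0=\sigma(Y_t),\qquad \sum_{i=1}^d (v_t^i)^2=\sum_{i=1}^d a_{ii}(Y_t).
$$

(ii) For every $k$ and every $T\ge t_k$, each of
$$
(Z_{t_j})_{j>k},\qquad X_T,\qquad Y_T
$$
has the same conditional law given $\mathcal F_{t_k}$ as under $Q$, as a function of $Z_{t_k}$.

(iii) The filtration is generated by $S$, and $S$ is a martingale. For every $T$, each $F\in L^2(\mathcal F_T,\tilde Q)$ has the form $\mathbb E_{\tilde Q}F+\int_0^TH_t\,dS_t$, where the integral is a square-integrable martingale.

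The twin is *strict* if $(v_t^i)^2=a_{ii}(Y_t)$ for every $i$.

By (iii), options in a twin are redundant in two senses. They can be replicated, and they contain no information beyond the full history of the security. For $d=1$ every twin is strict.

### 2.3 Data

At each time $t_k$, the econometrician may see $Z_{t_k}$ and the price of any integrable claim on $X_T$, on $Y_T$, or on the sampled path. She may also see the implied variance
$$
O_t=\frac1{T_0}\,\mathbb E\Big[\int_t^{t+T_0}\sigma^2(Y_s)\,ds\,\Big|\,\mathcal F_t\Big] \tag{2}
$$
at $t=t_k$, for any maturity $T_0$, computed under the pricing law.

By *data* we mean any function of these quantities and of independent noise. This covers exact daily closes, noisy intraday prices and daily implied volatilities, as in Yuan et al. (2019). The sample may be infinitely long, and $\delta$ may be the resolution of the exchange's clock.

## 3. Comparison with other models

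The first related class consists of mimicking models. Gyöngy (1986), Dupire (1994) and Brunick and Shreve (2013) match one-time marginal laws, and hence option prices at the initial date. They do not match the joint dynamics of the price and the later option surfaces, and they replace the volatility by a projection. A twin matches these dynamics on the grid and keeps the volatility function.

The second class consists of complete models with path-dependent volatility, such as those of Hobson and Rogers (1998) and Kallsen and Taqqu (1998). Cohen and Svosve (2025) connect path-dependent and stochastic volatility through approximate filtering. Romano and Touzi (1997) complete a market by adding an option. Kramkov and Pulido (2019) show that completeness is generic when there are enough assets for the sources of risk. Here there is one risky asset, and the source of risk is reduced to one Brownian motion.

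The third line of work concerns aliasing. Phillips (1973) and Hansen and Sargent (1983) show that different linear systems can have the same sampled law. Theorem 1 is a nonlinear result of this kind, in which the unidentified object is the rank of the covariance.

It is classical that rapidly alternating correlations of $+1$ and $-1$ approximate an intermediate correlation. An approximation, however, changes option prices, and a long sample may detect it. The difficulty is to obtain exact equality without changing the other coefficients.

For this we use the Baire category form of convex integration, following De Lellis and Székelyhidi (2009). Lemma 1 adapts their geometric lemma. Brué, Colombo and De Lellis (2021) combined convex integration with a superposition principle for transport equations. The new steps here are oscillations that preserve volatilities and option prices exactly (Lemmas 4 and 5), and the proof that a typical limit is complete in the security's own filtration (Lemma 6).

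## 4. Observational equivalence

### 4.1 Existence of twins

For matrices, write $A:E=\sum_{i,j}A_{ij}E_{ij}$ and $|A|^2=A:A$. Let $Q_y$ be the law of (1) started at $(0,y)$.

**Assumption 1.**

(a) The functions $a$ and $b$ are continuous on $\bar D$ and $C^\infty$ on $D$. The matrix $a(y)$ is positive definite for $y\in D$.

(b) From every point of $\mathbb R\times\bar D$, equation (1) has a weak solution in $\mathbb R\times\bar D$, unique in law.

(c) For $y\in D$ and $t>0$,
$$
Q_y(Y_t\in D)=1,\qquad \mathbb E_{Q_y}e^{X_t}=1,\qquad \mathbb E_{Q_y}\int_0^t\big(|a|^2+|b|^2\big)(Y_s)\,ds<\infty .
$$

(d) The function $\sigma^2$ extends to a $C^2$ function on $\mathbb R^d$, and $\nabla\sigma^2\ne0$ almost everywhere on $D$.

The coefficients may be unbounded, and they may degenerate at an attainable boundary. Condition (d) is used only to show that $S$ generates the filtration.

**Theorem 1.** *Under Assumption 1, a $\delta$-twin exists for every $\delta>0$. It can be chosen so that, for one Borel function $\mathsf v$,*
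$$
v_t=\mathsf v\big(t-t_k,\;X_t-X_{t_k},\;Y_t,\;Y_{t_k}\big),\qquad t_k<t\le t_{k+1}. \tag{3}
$$

As in a GARCH-Itô model, the dynamics within a period depend on the opening state and on the return since the opening.

### 4.2 Testing redundancy

**Theorem 2.** *Suppose Assumption 1 holds. Let $\tilde Q$ be a $\delta$-twin and let $P$ be any physical law for $Q$. There is a law $\tilde P$, equivalent to $\tilde Q$ on each $\mathcal F_t$, with the following properties.*

*(a) The data have the same law under $(\tilde P,\tilde Q)$ as under $(P,Q)$. Hence a test whose null hypothesis contains $(\tilde P,\tilde Q)$ has power against $(P,Q)$ at most equal to its size.*

*(b) For every $k$ and every convex function $f$ on $(0,\infty)$,*
$$
\mathbb E_{\tilde P}\,f\Big(\frac{d\tilde Q}{d\tilde P}\Big|_{\mathcal F_{t_k}}\Big)\le \mathbb E_{P}\,f\Big(\frac{dQ}{dP}\Big|_{\mathcal F_{t_k}}\Big).
$$

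By (a), the two markets show the same forecasting gains from implied volatility, the same measured variance risk premium and the same residuals in hedging regressions. By (b), the twin does not need a more volatile pricing kernel to achieve this. An upper bound on the kernel's variance or entropy up to a sampling time cannot exclude the twin without also excluding the original model.

### 4.3 Keeping the volatility of every factor

Let $r(y)$ be the correlation matrix of $a(y)$. The *cut polytope* is
$$
\mathsf C=\operatorname{conv}\{ss^{T}:s\in\{-1,1\}^{d+1}\}.
$$
Its interior is taken among symmetric matrices with unit diagonal.

**Theorem 3.** *Suppose Assumption 1 holds.*

*(a) If $r(y)$ lies in the interior of $\mathsf C$ for all $y\in D$, then a strict $\delta$-twin of the form (3) exists for every $\delta>0$.*

*(b) If strict $\delta$-twins exist for a sequence $\delta\to0$, then $r(y)\in\mathsf C$ for all $y\in D$.*

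For $d=1$, the condition in (a) is $|r_{01}|<1$. For $d=2$, the polytope is given by the four inequalities
$$
1+s_0s_1r_{01}+s_0s_2r_{02}+s_1s_2r_{12}\ge0,\qquad s\in\{-1,1\}^3. \tag{4}
$$
These are inequalities of the type of Bell (1964); see Deza and Laurent (1997).

### 4.4 In-fill asymptotics

A continuous record separates a twin from the original model, because $X$ and $\sigma^2(Y)$ are perfectly correlated in the twin. So the twin must depend on $\delta$. One might still hope for a test that is consistent for each fixed model as sampling becomes finer. The next theorem rules this out for lower semicontinuous tests, such as those that reject when a continuous statistic exceeds a threshold. Here we take the physical law equal to the pricing law.

**Theorem 4.** *Suppose Assumption 1 holds, and fix $T>0$. Let $\varphi_m$ be lower semicontinuous functions of the path of $Z$ on $[0,T]$, with values in $[0,1]$. Suppose that $\mathbb E\varphi_m\to1$ in every model obtained from (1) by replacing $a$ with a smooth positive definite field $A(t,z)$ that equals $a$ outside a compact subset of $(0,T)\times\mathbb R\times D$. Then some $T$-twin satisfies $\limsup_m\mathbb E_{\tilde Q}\varphi_m=1$.*

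## 5. Examples

### 5.1 Heston model

Assumption 1 holds with $D=(0,\infty)$ for all $\kappa,\theta,\xi>0$ and $|\rho|<1$. The Feller condition is not needed. Theorem 1 gives
$$
dS_t=S_t\sqrt{V_t}\,dB_t,\qquad dV_t=\kappa(\theta-V_t)\,dt+\xi u_t\,\frac{dS_t}{S_t},\qquad u_t=\pm1 .
$$
Since $\int u\,dB$ is a Brownian motion, $V$ is the same square-root diffusion as before. This proves the claims made in the Introduction.

### 5.2 A model in which implied variance drives volatility

The GARCH-Itô-OI model is not itself an elliptic diffusion, but it has a simple diffusion counterpart:
$$
\begin{aligned}
dX_t&=-\tfrac12V_t\,dt+\sqrt{V_t}\,dW^0_t,\\
dV_t&=(\omega_0+\Theta_t-\kappa V_t)\,dt+\xi\sqrt{V_t}\,dW^1_t,\\
d\Theta_t&=(\vartheta-\lambda\Theta_t)\,dt+\eta\sqrt{\Theta_t}\,dW^2_t .
\end{aligned}
$$
The constants are positive, $W^0$ and $W^1$ have correlation $\rho\in(-1,1)$, and $W^2$ is independent of both. This affine model satisfies Assumption 1; for the martingale property see Kallsen and Muhle-Karbe (2010).

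Because the drift is affine, (2) gives $O_t=c_0+c_1V_t+c_2\Theta_t$ with $c_2>0$. The drift of $V$ therefore has the form
$$
\omega+(\gamma-1)V_t+\alpha O_t,\qquad \alpha=1/c_2>0,
$$
as in the GARCH-Itô-OI model, with $O$ now the model's own implied variance.

The inequalities (4) hold strictly, so a strict twin exists. It has the same affine drift. Hence the formula for $O_t$ and the coefficient $\alpha$ remain valid at all times, although options are now redundant. A positive coefficient on implied variance is therefore compatible with both views of options.

## 6. Conclusion

Under Assumption 1, sampled prices and option surfaces do not reveal whether options can be replicated. This remains true when the pricing drifts, the spot volatility function and the total volatility of volatility are known. Existing rejections of redundancy are consistent with this result, because their null hypotheses also restrict the loadings. For example, Jacod and Podolskij (2013) assume that the loadings are Itô semimartingales.

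Our construction is not explicit, and it does not cover jumps, rough volatility or degenerate factor models. It also leaves open the weakest regularity of the loadings under which redundancy becomes testable.

## Appendix. Proofs

We prove Theorem 1 (case I) and Theorem 3(a) (case II) together. In case I, let $\mathcal L$ be the space of symmetric matrices $E$ with $E_{00}=0$ and $\operatorname{tr}E=0$. In case II, let $\mathcal L$ be the space of symmetric matrices with zero diagonal.

### A.1 Rank-one matrices

Put $\tau(y)=\operatorname{tr}a(y)$. For $y\in D$, let $K(y)$ be the set of matrices $vv^T$ in the affine space $a(y)+\mathcal L$. Let $U(y)$ be the interior of $\operatorname{conv}K(y)$ in that space.

**Lemma 1.** *The set $U(y)$ contains $a(y)$ and consists of positive definite matrices. The set $\{(y,E):a(y)+E\in U(y)\}$ is open in $D\times\mathcal L$. There is $c=c(d)>0$ such that for each $A\in U(y)$ some $E\in\mathcal L$ satisfies*
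$$
A\pm E\in U(y),\qquad |E|\ge c\,\frac{\tau^2-|A|^2}{\tau}.
$$

*Proof.* In case I, let $A\in a(y)+\mathcal L$ be positive definite, and put $w=Ae_0/\sqrt{A_{00}}$. Then $A-ww^T=\sum_j\mu_jn_jn_j^T$, where $\mu_j>0$ and the $n_j$ are unit vectors orthogonal to $e_0$. Let $\mu=\sum_j\mu_j=\tau-|w|^2$.

The equation $|w+sn_j|^2=\tau$ has two roots with product $-\mu$, so the centred law on these roots has variance $\mu$. Choose $j$ with probability $\mu_j/\mu$, and then choose $s$ from that law. For $v=w+sn_j$ we have $vv^T\in K(y)$ and $\mathbb Evv^T=A$. Thus $U(y)$ contains every positive definite matrix in $a(y)+\mathcal L$.

In case II, $U(y)$ is the interior of $\mathsf C$ rescaled by the volatilities, and it contains $a(y)$ by hypothesis.

In both cases, each point of $U(y)$ is a proper convex combination of $a(y)$ and a positive semidefinite matrix, so it is positive definite. Openness follows from the two descriptions of $U(y)$.

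Finally, by Carathéodory's theorem, $A=\sum_{k\le n}\lambda_kV_k$ with $V_k\in K(y)$, $n=\dim\mathcal L+1$ and $\lambda_1$ the largest weight. Since $|V_k|=\tau$,
$$
\tau^2-|A|^2=\sum_k\lambda_k|V_k-A|^2\le\sum_k\lambda_k|V_k-V_1|^2\le2n\tau\max_k\lambda_k|V_k-V_1|.
$$
Take $E=\frac12\lambda_k(V_k-V_1)$ for the maximizing $k$. Then $A\pm2E\in\operatorname{conv}K(y)$, so $A\pm E\in U(y)$. ∎

### A.2 Smooth deformations of one period

Until Section A.5, fix a starting point $(0,\bar y)$ with $\bar y\in D$. Write
$$
\Omega=C([0,\delta],\mathbb R\times\bar D),\qquad \mathcal O=(0,\delta)\times\mathbb R\times D,
$$
$$
M_t=Z_t-Z_0-\int_0^tb(Y_s)\,ds,\qquad L_Af=b\cdot\nabla f+\tfrac12A:\nabla^2f .
$$
Note that $M$ is a continuous functional on $\Omega$.

The marginals of $Q_{\bar y}$ solve $\partial_tp=L_a^*p$ on $\mathcal O$. By interior parabolic regularity they have a smooth density $p$ there. This density has mass one at each time, and $D$ is connected, so the strong maximum principle gives $p>0$.

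Call a pair $(A,q)$ of smooth functions on $\mathcal O$ *admissible* if:

- it equals $(a,p)$ outside a compact subset of $\mathcal O$;
- $q>0$, $A(t,x,y)\in U(y)$ and $\partial_tq=L_A^*q$;
- for each $t$, $q(t,\cdot)$ has the same $x$-marginal and the same $y$-marginal as $p(t,\cdot)$.

We set $A=a$ outside $\mathcal O$. The pair $(a,p)$ is admissible.

**Lemma 2.** *For an admissible pair, the martingale problem for $L_A$ started at $(0,\bar y)$ has exactly one solution $R_A$ on $\Omega$. Its marginals are $q$. Every element of $L^2(R_A)$ is a constant plus a square-integrable stochastic integral with respect to $M$.*

*Proof.* We use the superposition principle (Trevisan, 2016, Theorem 2.5). It states that a weakly continuous probability solution $(\nu_t)$ of a Fokker–Planck equation on Euclidean space, with Borel coefficients and $\int\!\!\int(|A|+|b|)\,d\nu_t\,dt<\infty$, is the marginal flow of a solution of the martingale problem.

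The pair $(q-p,\,Aq-ap)$ has compact support in $\mathcal O$. Hence $q$, like $p$, solves its equation weakly on the whole space. Integrability follows from Assumption 1(c). The resulting paths stay in $\mathbb R\times\bar D$, since they are continuous and their marginals are carried by that closed set.

For uniqueness, let $C\subset\mathcal O$ be a compact set outside which $A=a$. Let $C'$ be an open neighbourhood of $C$ with compact closure in $\mathcal O$. Outside $C$, the generator is that of the well-posed problem (1). Inside $C'$, it agrees with a smooth uniformly elliptic generator with bounded coefficients, whose problem is also well posed. A well-posed problem determines the law up to the exit time from an open set (Ethier and Kurtz, 1986, Section 4.6). A continuous path crosses between $C$ and the complement of $C'$ only finitely often, so the whole law is determined.

A unique solution is extremal. An extremal solution of a martingale problem has the representation property (Jacod and Shiryaev, 2003, Theorem III.4.29). ∎

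Let $\mathcal S$ be the set of all laws $R_A$, and let $\mathcal K$ be its weak closure. Put
$$
J=\mathbb E_{Q_{\bar y}}\int_0^\delta\tau(Y_t)^2\,dt\in(0,\infty).
$$

**Lemma 3.** *The set $\mathcal K$ is compact, and the following statements hold.*

*(a) Under each $R\in\mathcal K$, the variables $Z_\delta$, $X_t$ and $Y_t$, for $t\le\delta$, each have the same law as under $Q_{\bar y}$.*

*(b) Under each $R\in\mathcal K$, $M$ is a martingale with $d\langle M\rangle_t=\Sigma_t\,dt$ and $\Sigma_t\in a(Y_t)+\mathcal L$.*

*(c) For each continuous compactly supported matrix function $h$, the map $R\mapsto\mathbb E_R\int_0^\delta h(t,Z_t):\Sigma_t\,dt$ is continuous on $\mathcal K$.*

*Proof.* Property (a) holds on $\mathcal S$ and passes to weak limits. It follows that the expectations of $\int|b(Y)|^2dt$ and $\int\tau(Y)^2dt$ are constant on $\mathcal K$.

On $\mathcal S$, the drift and $\operatorname{tr}\langle M\rangle=\int\tau(Y)\,dt$ therefore have Hölder-$\frac12$ norms that are bounded in probability. This gives tightness. The Burkholder–Davis–Gundy inequality and Fatou's lemma give
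$$
\sup_{R\in\mathcal K}\mathbb E_R\sup_t|M_t|^4<\infty. \tag{5}
$$

Let $\Lambda$ be symmetric and orthogonal to $\mathcal L$. Under each law in $\mathcal S$, both $M$ and $M^T\Lambda M-\int\Lambda:a(Y)\,dt$ are martingales. They are continuous functionals bounded in $L^2$, so they remain martingales in the limit. Hence $\Lambda:\langle M\rangle=\int\Lambda:a(Y)\,dt$. Taking $\Lambda=I$ shows that $\langle M\rangle$ is absolutely continuous, and (b) follows.

For a partition $(s_j)$, consider
$$
\mathbb E_R\sum_jh(s_j,Z_{s_j}):(M_{s_{j+1}}-M_{s_j})(M_{s_{j+1}}-M_{s_j})^T .
$$
By (5), this is continuous in $R$. It differs from the map in (c) by at most
$$
J^{1/2}\Big(\mathbb E_R\sum_j\int_{s_j}^{s_{j+1}}|h(t,Z_t)-h(s_j,Z_{s_j})|^2dt\Big)^{1/2}.
$$
By tightness, this bound tends to zero with the mesh, uniformly on $\mathcal K$. ∎

### A.3 Exact oscillations

A *box* is a product of bounded open intervals. Write $\nabla^2:F=\sum_{i,j}\partial_i\partial_jF_{ij}$.

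**Lemma 4.** *Let $G$ be a box with closure in $\mathbb R\times D$, and let $E\in\mathcal L$ and $\varepsilon>0$. There is $\phi\in C_c^\infty(G)$ with $|\phi|\le1$ and $\int\phi^2\ge(1-\varepsilon)|G|$ such that $g=\frac12E:\nabla^2\phi$ satisfies*
$$
\int g\,dx=0,\qquad\int g\,dy=0,\qquad L_a^*g=\tfrac12\nabla^2:F .
$$
*Here $F$ is a smooth symmetric matrix field with zero diagonal and compact support in $G$.*

*Proof.* Take $\phi=\phi_1(x)\phi_2(y)$, where $\int\phi_1=0$ and $\phi_2$ is orthogonal to all first and second partial derivatives of $\sigma^2$.

These are finitely many linear conditions on each factor, and they are compatible with the size requirements. Indeed, multiply a cutoff by a rapidly oscillating smooth periodic function that has mean zero, modulus at most one and mean square close to one. The inner products with the prescribed functions tend to zero as the frequency grows. Remove them with small multiples of fixed test functions dual to a basis of the span of the prescribed functions, and rescale slightly.

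Since $E_{00}=0$, each term of $g$ is a multiple of $\phi_1'\,\partial_j\phi_2$ or of $\phi_1\,\partial_i\partial_j\phi_2$, with $i,j\ge1$. Therefore
$$
\int g\,dx=0,\qquad\int g\,dy=0,\qquad\int\sigma^2(y)\,g\,dy=0. \tag{6}
$$

Let $f$ depend on the single coordinate $z_i$. If $i\ge1$, then $L_af$ depends only on $y$. If $i=0$, then $L_af=\frac12\sigma^2(y)(f''-f')(x)$. In both cases (6) gives $\int gL_af=0$. So every one-dimensional marginal of $w=L_a^*g$ vanishes.

For each $i$, choose a test function $\theta_i$ with integral one on the $i$th side of $G$. Put $\Pi_iw=\theta_i(z_i)\int w\,dz_i$. These projections commute, and
$$
w=\sum_{T\subset\{0,\dots,d\}}\ \prod_{i\in T}(1-\Pi_i)\prod_{i\notin T}\Pi_i\,w .
$$
The terms with $|T|\le1$ vanish. Every other term integrates to zero in each of two distinct variables $z_i$ and $z_j$. It is therefore $\partial_i\partial_j$ of a function in $C_c^\infty(G)$. Collecting these functions gives $F$. ∎

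**Lemma 5.** *Let $(A,q)$ be admissible. Let $C_1,\dots,C_n$ be disjoint space-time boxes with closures in $\mathcal O$. Let $E_j\in\mathcal L$ satisfy $A\pm E_j/q\in U(y)$ on $\bar C_j$. For every $\varepsilon>0$ there are $\psi_j\in C_c^\infty(C_j)$, with $|\psi_j|\le1$ and $\int\psi_j^2\ge(1-\varepsilon)|C_j|$, and admissible pairs $(A_N,q_N)$ for large $N$, such that*
$$
q_N=q+O(N^{-1}),\qquad A_N=A+\sum_j\frac{\psi_jE_j}{q}\cos(jNt)+O(N^{-1}). \tag{7}
$$
*The remainders are uniform and vanish outside the boxes. Moreover, $R_{A_N}\to R_A$ weakly.*

*Proof.* With $m=(A-a)q$, the Fokker–Planck equation becomes linear in the pair $(q,m)$:
$$
\partial_tq=L_a^*q+\tfrac12\nabla^2:m,\qquad m\in\mathcal L. \tag{8}
$$
Take $\phi_j,g_j,F_j$ from Lemma 4 for the spatial part of $C_j$, with $\varepsilon/2$ in place of $\varepsilon$. Take a smooth time cutoff $0\le\chi_j\le1$ such that $\psi_j=\chi_j\phi_j$ has the required size. Put $\zeta_j(t)=\chi_j(t)\sin(jNt)/(jN)$ and
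$$
q_N=q+\sum_j\zeta_jg_j,\qquad m_N=m+\sum_j\big(\zeta_j'\phi_jE_j-\zeta_jF_j\big),\qquad A_N=a+\frac{m_N}{q_N}.
$$
By Lemma 4, $(q_N,m_N)$ solves (8) exactly, and both marginals are unchanged. Expansion (7) is immediate.

The segments from $A-E_j/q$ to $A+E_j/q$ over $\bar C_j$ form a compact family. By the openness in Lemma 1, we have $A_N\in U(y)$ for large $N$. Also $q_N>0$ for large $N$. So the pair is admissible.

Let $f\in C_c^\infty$. By the Riemann–Lebesgue lemma, $\int_s^t(L_{A_N}-L_A)f(r,Z_r)\,dr$ tends to zero, boundedly and uniformly on compact subsets of $\Omega$. Hence every limit point of $R_{A_N}$ in the compact set $\mathcal K$ solves the martingale problem for $L_A$. By Lemma 2, it equals $R_A$. ∎

### A.4 A typical limit is complete

Call a step process *elementary* if it changes only at rational multiples of $\delta$, and each of its values is a bounded continuous function of finitely many earlier values of $Z$. We restrict these functions to a fixed countable family, obtained from countable uniformly dense subsets of the spaces $C_c(\mathbb R^n)$. Elementary processes are dense among predictable processes in $L^2$ of any finite measure. Similarly, fix a countable family $\mathcal D$ of bounded continuous functions on $\Omega$ that is dense in every $L^2(R)$.

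For $R\in\mathcal K$ and $F\in\mathcal D$, define
$$
\begin{aligned}
\Gamma_1(R)&=\mathbb E_R\int_0^\delta\big(\tau(Y_t)^2-|\Sigma_t|^2\big)dt+\inf_h\mathbb E_R\int_0^\delta|\Sigma_t-h(t,Z_t)|^2dt,\\
\Gamma_2^F(R)&=\inf_H\mathbb E_R\Big|F-\mathbb E_RF-\int_0^\delta H_t\cdot dM_t\Big|^2,\\
\Gamma_3(R)&=\inf_{H'}\mathbb E_R\int_0^\delta\big(|Y_t-H'_t|\wedge1\big)\,dt .
\end{aligned}
$$
Here $h$ runs over a countable uniformly dense set of continuous compactly supported matrix functions. The process $H$ is elementary, and $H'$ is elementary and depends on $X$ alone.

A positive semidefinite matrix satisfies $|\Sigma|\le\operatorname{tr}\Sigma$, with equality exactly when its rank is at most one. Thus the three functionals have the following meanings.

- If $\Gamma_1=0$, then $\Sigma_t$ has rank one and is a function of $(t,Z_t)$, almost everywhere.
- If $\Gamma_2^F=0$ for all $F$, then constants and stochastic integrals of $M$ exhaust $L^2(R)$, since they form a closed subspace.
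- If $\Gamma_3=0$, then $Y_t$ is measurable with respect to the past of $X$ for almost every $t$, and for every $t$ by continuity.

**Lemma 6.** *The laws at which all these functionals vanish form a dense $G_\delta$ subset of $\mathcal K$.*

*Proof.* We can write
$$
\Gamma_1(R)=\inf_h\Big\{J-\mathbb E_R\int_0^\delta\big(2h:\Sigma_t-|h|^2\big)dt\Big\}.
$$
By Lemma 3 and (5), each functional is an infimum of continuous functions. So each set $\{\Gamma<\varepsilon\}$ is open. By Baire's theorem, it suffices to show that each is dense. For $\Gamma_2^F$ this is immediate, because $\Gamma_2^F$ vanishes on $\mathcal S$ by Lemma 2.

*The functional $\Gamma_1$.* Let $(A,q)$ be admissible, and put $e=(\tau^2-|A|^2)/\tau$. Since $A$ is positive definite, $e>0$ on $\mathcal O$. We have $\Gamma_1(R_A)=J-\int|A|^2q=\int e\tau q$. The Cauchy–Schwarz inequality gives
$$
\Gamma_1(R_A)^2\le J\int e^2q.
$$

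At each point of $\mathcal O$, multiply the matrix from Lemma 1 by the value of $q$ at that point. The resulting constant matrix $E$ satisfies
$$
A\pm E/q\in U(y),\qquad |E|^2/q\ge c^2e^2q/2
$$
in a neighbourhood of the point. Choose a compact set that carries half of $\int e^2q$, and cover it, up to a null set, by cubes of a sufficiently fine grid. This gives boxes and matrices as in Lemma 5, with
$$
\sum_j\int_{C_j}\frac{|E_j|^2}{q}\ge\frac{c^2}{4}\int e^2q .
$$

By (7) and the Riemann–Lebesgue lemma,
$$
\int|A_N|^2q_N\longrightarrow\int|A|^2q+\frac12\sum_j\int\frac{\psi_j^2|E_j|^2}{q}.
$$
Taking $\varepsilon$ small in Lemma 5, we obtain $R_{A_N}\to R_A$ and
$$
\lim_N\Gamma_1(R_{A_N})\le\Gamma_1(R_A)-\frac{c^2}{16J}\,\Gamma_1(R_A)^2. \tag{9}
$$
Now let $\mathcal U\subset\mathcal K$ be open and nonempty, and let $s$ be the infimum of $\Gamma_1$ on $\mathcal U\cap\mathcal S$. Inequality (9) gives $s\le s-c^2s^2/(16J)$. Hence $s=0$.

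*The functional $\Gamma_3$.* The idea is to give each small box its own frequency, which can then be read from the price path. Fix an admissible pair $(A,q)$ and $\varepsilon>0$.

By Assumption 1(d), there are finitely many disjoint boxes $C_j$ with closures in $\mathcal O$ and the following properties. They have diameter below $\varepsilon$, and they cover all but $\varepsilon$ of the measure $q\,dz\,dt$. For each $j$, some $w_j\in\mathbb R^d$ satisfies $w_j\cdot\nabla\sigma^2>0$ on $\bar C_j$.

Let $E_j$ have entries $(E_j)_{0i}=(E_j)_{i0}=w_j^i$ for $i\ge1$, and zeros elsewhere. After shrinking $w_j$, Lemma 5 applies. Choose the $\psi_j$ so that the set where they all vanish has measure below $2\varepsilon$ under $q\,dz\,dt$. Put
$$
\gamma_j=\frac{\psi_j\,w_j\cdot\nabla\sigma^2}{q},\qquad I^j_t=\int_0^t\gamma_j(s,Z_s)\,ds .
$$

The past of $I$ determines each $\gamma_j(t,Z_t)$. When one of these is nonzero, it locates $Y_t$ to within $\varepsilon$. Hence some elementary process $H(I)$, built from $I$ in place of $Z$, satisfies
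$$
\mathbb E_{R_A}\int_0^\delta\big(|Y_t-H_t(I)|\wedge1\big)\,dt<(\delta+3)\varepsilon. \tag{10}
$$

Under $R_{A_N}$, the process $\sigma^2(Y)$ is adapted to the filtration of $X$, because it is the left derivative of $\langle X\rangle$. The same is then true of
$$
\ell_t=\frac{d\langle X,\sigma^2(Y)\rangle_t}{dt}=\sum_{i\ge1}(A_N)_{0i}(t,Z_t)\,\partial_i\sigma^2(Y_t)
$$
and of
$$
\hat I^j_t=2\int_0^t\ell_s\cos(jNs)\,ds .
$$
By (7) and the Riemann–Lebesgue lemma, $\hat I-I\to0$ uniformly in $t$ and uniformly on compact subsets of $\Omega$. So $(Z,\hat I)$ under $R_{A_N}$ converges in law to $(Z,I)$ under $R_A$.

For large $N$, (10) therefore holds under $R_{A_N}$ with $H(\hat I)$ in place of $H(I)$. This step process is adapted to $X$, so it is a limit in measure of elementary processes of $X$. Hence $\Gamma_3(R_{A_N})<(\delta+3)\varepsilon$, which proves density. ∎

### A.5 Proof of Theorem 1 and Theorem 3(a)

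Call a law $R$ on $\Omega$ *good for $\bar y$* if it has properties (a) and (b) of Lemma 3 and all the functionals $\Gamma$ vanish at $R$. By Lemma 6, good laws exist for every $\bar y\in D$.

Goodness amounts to countably many conditions on Borel functions of $(\bar y,R)$. Indeed, rational times suffice, all the infima are countable, and the integral in Lemma 3(c) is a limit of Riemann sums. Also, $\bar y\mapsto Q_{\bar y}$ is Borel by well-posedness.

A Borel set with nonempty sections has a universally measurable selection, by the Jankov–von Neumann theorem (Kechris, 1995, Theorem 18.1). So there is a Borel kernel $\bar y\mapsto R_{\bar y}$ that is good for $\nu$-almost every $\bar y$, where $\nu=\sum_k2^{-k-1}Q(Y_{t_k}\in\cdot)$.

Define $\tilde Q$ period by period. Given $\mathcal F_{t_k}$, let $(X_{t_k+s}-X_{t_k},\,Y_{t_k+s})_{s\le\delta}$ have law $R_{Y_{t_k}}$. By induction and Lemma 3(a), the sampled chain has the same transition kernel as under $Q$, and it almost surely avoids the exceptional set. Conditioning at the last grid point before $T$, Lemma 3(a) also gives the laws of $X_T$ and $Y_T$. This proves (ii).

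For each $n$ and $\bar y$, choose the first $h$ and the first $H'$ in our countable families whose errors in $\Gamma_1$ and $\Gamma_3$ are below $2^{-n}$. These choices are Borel in $\bar y$. Letting $n\to\infty$ has two consequences. First, $\Sigma_t$ is a fixed Borel function of the arguments in (3). Second, on $[t_k,t_{k+1}]$ the process $Y$ is adapted to the filtration generated by $Y_{t_k}$ and $X$. By induction on $k$, the process $X$, and hence $S$, generates the whole filtration.

Since $\sigma(Y_t)>0$ almost everywhere, we may put
$$
v_t=\frac{\Sigma_te_0}{\sigma(Y_t)},\qquad B_t=\int_0^t\frac{dM^0_s}{\sigma(Y_s)} .
$$
By Lévy's theorem, $B$ is a Brownian motion. Since $\Sigma_t$ has rank one, $\Sigma_t=v_tv_t^T$. So $M-\int v\,dB$ has zero bracket and vanishes. Together with $\Sigma_t\in a(Y_t)+\mathcal L$, this proves (i) and (3), and strictness in case II.

Moreover, $dS=S\sigma(Y)\,dB$. By (ii) and Assumption 1(c), $\mathbb E_{\tilde Q}S_t=1$ for all $t$, so $S$ is a martingale.

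It remains to prove the representation. Let $F\in L^2(\mathcal F_{t_{k+1}})$ be orthogonal to $L^2(\mathcal F_{t_k})$ and to all square-integrable stochastic integrals of $M$ over $[t_k,t_{k+1}]$. Condition on $\mathcal F_{t_k}$. For almost every past, $F$ is orthogonal under $R_{Y_{t_k}}$ to the constants and to the countably many elementary integrals. These span a dense subspace, so $F=0$.

By induction on $k$, every square-integrable claim is a constant plus a stochastic integral of $M$. Since $dM=v\,dS/(S\sigma(Y))$, this proves (iii). ∎

### A.6 Proof of Theorem 2

Let $\mathcal G_k=\sigma(Z_{t_0},\dots,Z_{t_k})$, and let $\Lambda_k>0$ be the density of $P$ with respect to $Q$ on $\mathcal G_k$. By (ii), $(\Lambda_k)$ is an $(\mathcal F_{t_k})$-martingale under $\tilde Q$. The measures $\Lambda_k\cdot\tilde Q$ on $\mathcal F_{t_k}$ are therefore consistent, and they extend to a law $\tilde P$ on the canonical space.

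The sampled chain has the same law under $\tilde P$ as under $P$. By (ii), and by Fubini's theorem for (2), every price in Section 2.3 is the same function of that chain in both markets. This proves (a).

On $\mathcal F_{t_k}$ we have $d\tilde Q/d\tilde P=1/\Lambda_k$, and this variable has the same law under $\tilde P$ as under $P$. Under $P$ it equals $\mathbb E_P[(dQ/dP)|_{\mathcal F_{t_k}}\mid\mathcal G_k]$. Jensen's inequality gives (b). ∎

### A.7 Proof of Theorem 3(b)

Let $\tilde Q_n$ be strict twins with $\delta_n\to0$, restricted to $[0,1]$. Under each of them, $Y_t$ has the same law as under $Q$. So they are tight, as in Lemma 3. They agree with $Q$ on grids that become dense, and hence $\tilde Q_n\to Q$.

Suppose that $r(y_*)\notin\mathsf C$ for some $y_*\in D$, and take $K(y)$ as in case II. By separation and continuity, there are a symmetric matrix $\Lambda$ and a ball around $y_*$ on which
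$$
\Lambda:(a(y)-V)\ge1\qquad\text{for all }V\in K(y).
$$
Let $f\ge0$ be a nonzero continuous function with compact support in that ball. Then
$$
\mathbb E_{\tilde Q_n}\int_0^1f(Y_t)\,\Lambda:\big(a(Y_t)-v_tv_t^T\big)\,dt\ \ge\ \mathbb E_Q\int_0^1f(Y_t)\,dt>0 .
$$
The proof of Lemma 3(c) applies to the bounded continuous function $f(y)\Lambda$ on the compact set $\{\tilde Q_n\}\cup\{Q\}$. It shows that the left side tends to zero, a contradiction. ∎

### A.8 Proof of Theorem 4

This is a category argument in the spirit of Le Cam and Schwartz (1960). Work in case I, with $\delta=T$ and $\bar y=y_0$. For each $n$, the set
$$
\bigcup_{m\ge n}\{R\in\mathcal K:\mathbb E_R\varphi_m>1-1/n\}
$$
is open by lower semicontinuity. It contains $\mathcal S$ by hypothesis, so it is dense. By Baire's theorem, the intersection of these sets meets the dense $G_\delta$ set of Lemma 6. Use a law in this intersection as $R_{y_0}$ in Section A.5. ∎
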